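# A Short Proof of Uniform Convergence Rates for Deconvolution Estimators From Repeated Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Zhang (2022) obtained uniform convergence rates, over slowly expanding intervals, for four estimators of the characteristic functions in the repeated measurements model. Their results cover nonvanishing characteristic functions that are ordinary smooth or supersmooth. This paper gives a short, self-contained proof that treats all four estimators and all four smoothness cases together, without empirical process theory. The error in the logarithm of an estimator is dominated by the integral of the modulus of a centered sample mean, so a variance bound at each frequency controls the supremum. The proof needs two finite moments instead of $3+\delta$. It removes the logarithmic factor from three of the rates and from the conditions on the interval, and replaces it by at most its square root in the fourth rate.

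**Keywords:** nonparametric deconvolution; Kotlarski's identity; empirical characteristic function.

**JEL codes:** C13, C14.

## 1 Introduction

Economic variables are often observed only with error. Given two measurements with independent errors, the identity of Kotlarski (1967) recovers the distributions of both the latent variable and the errors. Li and Vuong (1998) (LV, hereafter) turned this identity into estimators and studied their uniform convergence.

Several papers have since refined this analysis. Comte and Kappus (2015) bounded the mean integrated squared error of regularized LV estimators. Kurisu and Otsu (2022a) (KO, hereafter) improved the uniform rates by means of a maximal inequality for the multivariate empirical characteristic function process, and Kurisu and Otsu (2022b) derived linear representations and further rates through Gaussian approximations. The closest work to this paper is Chen and Zhang (2022) (CZ, hereafter).[^1] They sharpened the rates of KO, proposed a second pair of estimators, and proved one theorem for each of four combinations of smoothness conditions. Their proof of the first theorem bounds thirteen error terms with the help of the inequality of KO. The other three theorems are proved in an online appendix.

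The purpose of this paper is to prove Theorems 1 to 4 of CZ more simply. It makes two contributions. First, the four theorems are derived from one elementary estimate. Beyond calculus and the basic inequalities for expectations, the only result quoted is Hoeffding's lemma, and even that can be avoided for three of the four estimators. Second, the shorter argument gives somewhat more. Under the same model and smoothness conditions, second moments suffice, and the logarithmic factors are removed or reduced.

Several ingredients come from earlier work. CZ observed that the ratio in Kotlarski's identity should be bounded as a whole, and that the characteristic function multiplying the error should be retained. The approximate monotonicity used below appears as conditions (A4) and (A5) of Comte and Kappus (2015), whose risk bounds contain integrals similar to ours. For the LV estimators, our centered sample mean is a rescaled sample version of the moment restriction in Theorem 1 of Kato, Sasaki, and Ura (2018). What this paper adds is a pathwise inequality that combines these ingredients and takes the supremum before any expectation is computed.

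Section 2 introduces the model and the estimators. Section 3 states the theorem and compares it with those of CZ. Section 4 explains why the proof is shorter, and Section 5 concludes. The complete proofs are in the Appendix.

[^1]: A journal version was published online in *Econometric Theory* in December 2024. Theorem numbers and descriptions of proofs in this paper refer to the working paper.

## 2 The Model and The Estimators

We observe i.i.d. copies $(Y_{j1},Y_{j2})$, $j=1,\dots,n$, of

$$Y_1=X+\epsilon_1,\qquad Y_2=X+\epsilon_2 .$$

**Assumption 1.** *(i) $X,\epsilon_1,\epsilon_2$ are mutually independent. (ii) $\epsilon_1$ and $\epsilon_2$ are both distributed as a variable $\epsilon$ with $\mathbb E[\epsilon]=0$. (iii) The characteristic functions $\varphi_X$ and $\varphi_\epsilon$ have no zeros. (iv) $\mathbb E[X^2]<\infty$ and $\mathbb E[\epsilon^2]<\infty$.*

For an observable variable $Z$, write $\psi_Z(t)=\mathbb E[e^{\mathrm itZ}]$ and $\hat\psi_Z(t)=n^{-1}\sum_j e^{\mathrm itZ_j}$. Let $\bar Y_1=n^{-1}\sum_jY_{j1}$. The LV estimators are

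$$\hat\varphi_X(t)=\exp\left(\int_0^t\frac{\sum_j \mathrm iY_{j1}e^{\mathrm isY_{j2}}}{\sum_j e^{\mathrm isY_{j2}}}\,ds\right),\qquad \hat\varphi_\epsilon=\frac{\hat\psi_{Y_1}}{\hat\varphi_X},$$

and the CZ estimators are

$$\tilde\varphi_\epsilon(t)=\exp\left(\int_0^t\frac{\sum_j \mathrm iY_{j1}e^{\mathrm is(Y_{j1}-Y_{j2})}}{\sum_j e^{\mathrm is(Y_{j1}-Y_{j2})}}\,ds-\mathrm it\bar Y_1\right),\qquad \tilde\varphi_X=\frac{\hat\psi_{Y_1}}{\tilde\varphi_\epsilon}.$$

If a denominator vanishes on the interval under consideration, the estimators may be defined arbitrarily. This event will have probability tending to zero.

Each pair estimates one characteristic function $\varphi$ by an exponential $\varphi_n$, and the other one, $\chi$, by $\chi_n=\hat\psi_{Y_1}/\varphi_n$. We treat both pairs at once, using the following notation.

| | $\varphi$ | $\varphi_n$ | $\chi$ | $\chi_n$ | $W$ | $\kappa$ | $b=\psi_W$ |
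|---|---|---|---|---|---|---|---|
| LV | $\varphi_X$ | $\hat\varphi_X$ | $\varphi_\epsilon$ | $\hat\varphi_\epsilon$ | $Y_2$ | $0$ | $\varphi_X\varphi_\epsilon$ |
| CZ | $\varphi_\epsilon$ | $\tilde\varphi_\epsilon$ | $\varphi_X$ | $\tilde\varphi_X$ | $Y_1-Y_2$ | $1$ | $\lvert\varphi_\epsilon\rvert^2$ |

Let $\hat b=\hat\psi_W$, $a(s)=\mathbb E[\mathrm iY_1e^{\mathrm isW}]$, $\hat a(s)=n^{-1}\sum_j\mathrm iY_{j1}e^{\mathrm isW_j}$, and $g=a/b$. The next lemma restates Kotlarski's identity and the variant of CZ.

**Lemma 1.** *Under Assumption 1, for either pair, $g=\varphi'/\varphi+\mathrm i\kappa\,\mathbb E[Y_1]$. If $\hat b$ has no zero between $0$ and $t$, then $\varphi_n(t)=\varphi(t)e^{\Delta(t)}$, where*

$$\Delta(t)=\int_0^t\left(\frac{\hat a(s)}{\hat b(s)}-g(s)\right)ds-\mathrm i\kappa t\left(\bar Y_1-\mathbb E[Y_1]\right).$$

## 3 Main Results

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the distributions of $X$ and $\epsilon$. We write $A\asymp B$ if also $B\lesssim A$. The smoothness conditions are those of CZ, in the terminology of Fan (1991).

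**Assumption 2.** *Each of $|\varphi_X(t)|$ and $|\varphi_\epsilon(t)|$ is, for all large $t$, of exact order ($\asymp$) one of the following envelopes:*

*(Ordinary smooth, OS) $t^{-\beta}$, where $\beta>1$;*

*(Supersmooth, SS) $t^{\beta}\exp(-t^{\rho}/\mu)$, where $\rho,\mu>0$ and $\beta\in\mathbb R$.*

The parameters carry the subscript $x$ or $\epsilon$. Case 1 to Case 4 refer to $(\varphi_X,\varphi_\epsilon)$ being (OS, OS), (OS, SS), (SS, OS) and (SS, SS), respectively.

### 3.1 Case 1 to Case 4: One Theorem

Let $T_n\ge2$ be a deterministic sequence, and define

$$p_n=|\varphi_X(T_n)|,\qquad q_n=|\varphi_\epsilon(T_n)|,\qquad \|f\|_n=\sup_{|t|\le T_n}|f(t)|.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $n^{-1/2}T_n\,p_n^{-2}q_n^{-1}\to0$, then*

$$\|\hat\varphi_X-\varphi_X\|_n=O_P\left(\frac{T_n}{\sqrt n\,p_nq_n}\right),\qquad \|\hat\varphi_\epsilon-\varphi_\epsilon\|_n=O_P\left(\frac{T_n}{\sqrt n\,p_n^2}\right).$$

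*(ii) If $n^{-1/2}T_n\,q_n^{-3}\to0$, then*

$$\|\tilde\varphi_X-\varphi_X\|_n=O_P\left(\frac{T_np_n}{\sqrt n\,q_n^3}+\frac{\sqrt{\log T_n}}{\sqrt n\,q_n}\right),\qquad \|\tilde\varphi_\epsilon-\varphi_\epsilon\|_n=O_P\left(\frac{T_n}{\sqrt n\,q_n^2}\right).$$

### 3.2 Summary of Results and Some Remarks

Since $|\varphi_X|$ and $|\varphi_\epsilon|$ are continuous and positive, they are of the same order as their envelopes on all of $[1,\infty)$. Substituting the envelopes for $p_n$ and $q_n$ gives Table 1. In the rate for $\tilde\varphi_X$, the exponential factor makes the first term dominant in Case 2 and the second term dominant in Case 3.

**Table 1: Conditions and Rates in Theorem 1**

| | Case 1 | Case 2 | Case 3 | Case 4 |
|---|---|---|---|---|
| Condition (i) | $T^{2\beta_x+\beta_\epsilon+1}$ | $T^{2\beta_x-\beta_\epsilon+1}E_\epsilon$ | $T^{-2\beta_x+\beta_\epsilon+1}E_x^2$ | $T^{-2\beta_x-\beta_\epsilon+1}E_x^2E_\epsilon$ |
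| $\hat\varphi_X$ | $T^{\beta_x+\beta_\epsilon+1}$ | $T^{\beta_x-\beta_\epsilon+1}E_\epsilon$ | $T^{-\beta_x+\beta_\epsilon+1}E_x$ | $T^{-\beta_x-\beta_\epsilon+1}E_xE_\epsilon$ |
| $\hat\varphi_\epsilon$ | $T^{2\beta_x+1}$ | $T^{2\beta_x+1}$ | $T^{-2\beta_x+1}E_x^2$ | $T^{-2\beta_x+1}E_x^2$ |
| Condition (ii) | $T^{3\beta_\epsilon+1}$ | $T^{-3\beta_\epsilon+1}E_\epsilon^3$ | $T^{3\beta_\epsilon+1}$ | $T^{-3\beta_\epsilon+1}E_\epsilon^3$ |
| $\tilde\varphi_X$ | $T^{3\beta_\epsilon-\beta_x+1}+T^{\beta_\epsilon}\ell$ | $T^{-\beta_x-3\beta_\epsilon+1}E_\epsilon^3$ | $T^{\beta_\epsilon}\ell$ | $T^{\beta_x-3\beta_\epsilon+1}E_\epsilon^3/E_x+T^{-\beta_\epsilon}E_\epsilon\ell$ |
| $\tilde\varphi_\epsilon$ | $T^{2\beta_\epsilon+1}$ | $T^{-2\beta_\epsilon+1}E_\epsilon^2$ | $T^{2\beta_\epsilon+1}$ | $T^{-2\beta_\epsilon+1}E_\epsilon^2$ |

Note: $T=T_n$, $\ell=\sqrt{\log T}$, $E_x=\exp(T^{\rho_x}/\mu_x)$ and $E_\epsilon=\exp(T^{\rho_\epsilon}/\mu_\epsilon)$. Every entry is to be multiplied by $n^{-1/2}$. In the two condition rows, the product is required to tend to zero.

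Deleting $\ell$ and multiplying every entry by $\log T_n$ yields exactly the conditions and rates in Theorems 1 to 4 of CZ. Those theorems also assume $3+\delta$ moments. Theorem 1 thus has weaker hypotheses and stronger conclusions, and it implies all four in full.

**Remark 1** (The role of Hoeffding's lemma)**.** The $\sqrt{\log T_n}$ bound in Lemma 2 of the Appendix is needed only for $\tilde\varphi_X$. For the other three estimators, the proof goes through with the one-line bound

$$\mathbb E\|\hat\psi_Z-\psi_Z\|_n\le\int_0^{T_n}\mathbb E|\hat\psi_Z'(s)-\psi_Z'(s)|\,ds\le T_n\sqrt{\mathbb E[Z^2]/n}.$$

**Remark 2** (Faster rates from the same proof)**.** The proof of Theorem 1 bounds $|\varphi'|$ by a constant. Assumptions 1 and 2 in fact give $|\varphi'|\lesssim|\varphi|^{1/2}$, which improves the theorem as follows (see Appendix A.3). If $n^{-1/2}T_np_n^{-3/2}q_n^{-1}\to0$, the rates of $\hat\varphi_X$ and $\hat\varphi_\epsilon$ are

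$$n^{-1/2}T_np_n^{-1/2}q_n^{-1}\quad\text{and}\quad n^{-1/2}T_np_n^{-3/2}.$$

If $n^{-1/2}T_nq_n^{-5/2}\to0$, the rates of $\tilde\varphi_X$ and $\tilde\varphi_\epsilon$ are

$$n^{-1/2}\left(T_np_nq_n^{-5/2}+q_n^{-1}\sqrt{\log T_n}\right)\quad\text{and}\quad n^{-1/2}T_nq_n^{-3/2}.$$

No claim of optimality is made for these upper bounds.

## 4 A Heuristic Explanation for the Shorter Proof

Consider $\hat\varphi_X$, whose error is approximately $\varphi_X\Delta$. The proofs of KO and CZ expand $\hat a/\hat b-a/b$ into three terms and take the suprema of $|\hat a-a|$ and $|\hat b-b|$ outside the integral. The summands of $\hat a$ are unbounded, and the maximal inequality used to control them brings in both the extra moments and the factor $\log T_n$. To benefit from the decay of $\varphi_X$, CZ then split the range of $t$ and estimate the leading terms a second time.

These steps can be avoided. No expansion is needed, because

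$$\frac{\hat a}{\hat b}-g=\frac{R}{\hat b},\qquad R=\hat a-g\hat b,$$

and $R(s)$ is exactly an average of centered i.i.d. variables. No supremum of $R$ is needed either. If $|\hat b|\ge|b|/2$ and $|\varphi_X|$ is decreasing up to a constant factor, then for $0\le t\le T_n$,

$$|\varphi_X(t)\Delta(t)|\le2|\varphi_X(t)|\int_0^t\frac{|R(s)|}{|b(s)|}\,ds\lesssim\int_0^{T_n}|\varphi_X(s)|\frac{|R(s)|}{|b(s)|}\,ds .$$

The right-hand side does not depend on $t$, and its expectation is controlled by the variance of $R(s)$ at each fixed $s$. The other three estimators are handled by changing the weight $|\varphi_X|$ or the variable $W$. The form of the envelopes matters only when the resulting deterministic integrals are evaluated, so the four cases need no separate treatment.

## 5 Conclusions

The uniform rates of CZ follow from an exact formula for the error of a ratio, a pointwise variance bound, and an elementary bound for the ordinary empirical characteristic function. For nonvanishing ordinary smooth or supersmooth characteristic functions, and under the growth conditions of Theorem 1, this argument needs only second moments and slightly improves the rates. Remark 2 shows that any better bound on $\varphi'/\varphi$ can be inserted at a single point of the proof. The exact rates of these estimators are not determined here.

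## A Proofs of the Main Results

### A.1 Proof of Lemma 1

For the LV pair, independence and $\mathbb E[\epsilon_1]=0$ give $a=\varphi_X'\varphi_\epsilon$. For the CZ pair, $W=\epsilon_1-\epsilon_2$, so $a=\varphi_\epsilon'\overline{\varphi_\epsilon}+\mathrm i\,\mathbb E[X]\,b$, and $\mathbb E[X]=\mathbb E[Y_1]$. Dividing by $b$ gives the formula for $g$.

Since $\varphi$ is continuously differentiable, has no zeros and equals 1 at the origin,

$$\varphi(t)=\exp\left(\int_0^t\frac{\varphi'}{\varphi}\right)=\exp\left(\int_0^tg-\mathrm i\kappa t\,\mathbb E[Y_1]\right).$$

Comparing this with the definition $\varphi_n(t)=\exp\big(\int_0^t\hat a/\hat b-\mathrm i\kappa t\bar Y_1\big)$ gives the second claim. $\square$

### A.2 Proof of Theorem 1

Write $T=T_n$. All the characteristic functions, their estimators and $\Delta$ satisfy $f(-t)=\overline{f(t)}$, so it is enough to take suprema over $[0,T]$. We use the following approximate monotonicity:

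$$|\varphi_X(t)|\lesssim|\varphi_X(s)|\quad\text{and}\quad|\varphi_\epsilon(t)|\lesssim|\varphi_\epsilon(s)|\qquad\text{for }0\le s\le t. \tag{A.1}$$

For large $s$ this holds because the envelopes are eventually decreasing. For bounded $s$, the right-hand sides are bounded away from zero and the left-hand sides are at most 1.

The first lemma is of a well-known type (compare Theorem 4.1 of Neumann and Reiß 2009). We prove it by a standard exponential moment argument. It uses Hoeffding's (1963) lemma: if $\xi$ takes values in $[-1,1]$, then $\mathbb E[e^{\theta(\xi-\mathbb E\xi)}]\le e^{\theta^2/2}$ for all real $\theta$.

**Lemma 2.** *If $\mathbb E[Z^2]<\infty$, then $\|\hat\psi_Z-\psi_Z\|_n=O_P\big(n^{-1/2}\sqrt{\log T}\big)$.*

*Proof.* Let $H$ be any of the four functions $\pm\operatorname{Re}$, $\pm\operatorname{Im}$ of $\sqrt n(\hat\psi_Z-\psi_Z)$. Put $\lambda=\sqrt{\log T}$ and $\sigma=\sqrt{\mathbb E[Z^2]}$. Then $H(0)=0$ and $\mathbb E[H'(s)^2]\le\sigma^2$. Hoeffding's lemma and independence give $\mathbb E[e^{2\lambda H(s)}]\le e^{2\lambda^2}=T^2$. By Jensen's inequality, the fundamental theorem of calculus and the Cauchy–Schwarz inequality,

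$$\exp\Big(\lambda\,\mathbb E\sup_{[0,T]}H\Big)\le\mathbb E\sup_{[0,T]}e^{\lambda H}\le1+\lambda\int_0^T\mathbb E\big[e^{\lambda H(s)}|H'(s)|\big]ds\le1+\lambda\sigma T^2 .$$

Taking logarithms gives $\mathbb E\sup_{[0,T]}H=O(\sqrt{\log T})$. The four suprema are nonnegative and their sum bounds $\sqrt n\|\hat\psi_Z-\psi_Z\|_n$, so Markov's inequality finishes the proof. $\square$

The next lemma is the main estimate.

**Lemma 3.** *Let Assumptions 1 and 2 hold. For either pair, suppose that $\delta_n=n^{-1/2}T/|\varphi(T)b(T)|\to0$. Then $\hat b$ has no zero on $[-T,T]$ with probability approaching 1, and for each $w\in\{1,|\varphi_X|,|\varphi_\epsilon|\}$,*

$$\|w\Delta\|_n=O_P\left(n^{-1/2}\int_0^T\frac{w(s)}{|\varphi(s)b(s)|}\,ds\right).$$

*Proof.* By Lemma 2 and (A.1),

$$\|\hat b/b-1\|_n=O_P\big(n^{-1/2}\sqrt{\log T}/|b(T)|\big)=O_P(\delta_n).$$

Hence the event $A_n$ that $|\hat b|\ge|b|/2$ on $[-T,T]$ has probability approaching 1. Define

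$$R(s)=\hat a(s)-g(s)\hat b(s)=\frac1n\sum_{j=1}^n\big(\mathrm iY_{j1}-g(s)\big)e^{\mathrm isW_j}.$$

The summands are i.i.d. with mean $a(s)-g(s)b(s)=0$. Bounding the first absolute moment by the standard deviation gives

$$\mathbb E|R(s)|\le n^{-1/2}\Big(\sqrt{\mathbb E[Y_1^2]}+|g(s)|\Big)\lesssim\frac{n^{-1/2}}{|\varphi(s)|}, \tag{A.2}$$

where the last step uses Lemma 1, $|\varphi'|\lesssim1$ and $|\varphi|\le1$.

Note that $R(0)=\mathrm i(\bar Y_1-\mathbb E[Y_1])$. On $A_n$ we therefore have $\Delta'=R/\hat b-\kappa R(0)$, and so

$$|\Delta'(s)|\le L(s):=\frac{2|R(s)|}{|b(s)|}+|R(0)|.$$

By (A.1), on $A_n$ and for every $t\in[0,T]$,

$$w(t)|\Delta(t)|\le w(t)\int_0^tL(s)\,ds\lesssim\int_0^Tw(s)L(s)\,ds .$$

The last integral does not depend on $t$ and is defined on the whole sample space. By (A.2), $\mathbb E[L(s)]\lesssim n^{-1/2}/|\varphi(s)b(s)|$. Tonelli's theorem and Markov's inequality give the result. $\square$

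*Proof of Theorem 1.*

**Step 1: A common bound for both pairs**

The conditions in (i) and (ii) say that $\delta_n\to0$ for the LV pair and the CZ pair, respectively. Lemma 3 with $w=1$, together with (A.1), gives $\|\Delta\|_n=O_P(\delta_n)$. Thus, with probability approaching 1, we have $|\Delta|\le1$ on $[0,T]$, and hence $|e^{\pm\Delta}-1|\le2|\Delta|$ and $|e^{-\Delta}|\le3$.

Since $\varphi_n=\varphi e^{\Delta}$ and $\psi_{Y_1}=\varphi\chi$,

$$\varphi_n-\varphi=\varphi\,(e^{\Delta}-1),\qquad \chi_n-\chi=\chi\,(e^{-\Delta}-1)+e^{-\Delta}\,\frac{\hat\psi_{Y_1}-\psi_{Y_1}}{\varphi}.$$

Apply Lemma 3 with $w=|\varphi|$ and with $w=|\chi|$, and bound the last term by Lemma 2 and (A.1). This yields

$$\sqrt n\,\|\varphi_n-\varphi\|_n=O_P\left(\int_0^T\frac1{|b|}\right),\qquad \sqrt n\,\|\chi_n-\chi\|_n=O_P\left(\int_0^T\frac{|\chi|}{|\varphi b|}+\frac{\sqrt{\log T}}{|\varphi(T)|}\right). \tag{A.3}$$

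**Step 2: Evaluation of the integrals**

By (A.1), the first integral is $\lesssim T/|b(T)|$. This equals $T/(p_nq_n)$ for $\hat\varphi_X$ and $T/q_n^2$ for $\tilde\varphi_\epsilon$.

For $\hat\varphi_\epsilon$, the second integrand is $|\varphi_X|^{-2}$. Its integral is $\lesssim T/p_n^2$, which also dominates the remaining term $\sqrt{\log T}/p_n$.

For $\tilde\varphi_X$, the second integrand is $r=|\varphi_X|/|\varphi_\epsilon|^3$. The corresponding ratio of envelopes is eventually monotone, because its logarithmic derivative is a finite linear combination of powers of $t$. As $r$ is continuous, it follows that $\sup_{[0,T]}r\lesssim1+r(T)$. Moreover, $Tq_n\lesssim1$ under either form of Assumption 2. Hence

$$\int_0^Tr\lesssim T+\frac{Tp_n}{q_n^3}\lesssim\frac1{q_n}+\frac{Tp_n}{q_n^3}.$$

The remaining term in (A.3) is $\sqrt{\log T}/q_n$, which absorbs $1/q_n$. This gives the stated rate. $\square$

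### A.3 Proof of Remark 2

We use the classical interpolation argument of Landau (1913). For $s\ge0$ and $h>0$, Taylor's formula, the bound $|\varphi''|\lesssim1$ and (A.1) give

$$h|\varphi'(s)|\le|\varphi(s+h)|+|\varphi(s)|+\tfrac12h^2\sup|\varphi''|\lesssim|\varphi(s)|+h^2 .$$

The choice $h=|\varphi(s)|^{1/2}$ yields $|\varphi'(s)|\lesssim|\varphi(s)|^{1/2}$. So (A.2) holds with $|\varphi(s)|^{1/2}$ in the denominator, and Lemma 3 holds with $|\varphi b|$ replaced by $|\varphi|^{1/2}|b|$, both in $\delta_n$ and in the conclusion.

The two integrands in (A.3) then become $|\varphi_X|^{-1/2}|\varphi_\epsilon|^{-1}$ and $|\varphi_X|^{-3/2}$ for the LV pair. For the CZ pair they become $|\varphi_\epsilon|^{-3/2}$ and $|\varphi_X||\varphi_\epsilon|^{-5/2}$. The first three are bounded using (A.1), and the last is bounded in the same way as $r$ in Step 2. $\square$
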